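# Convex Calibrated Surrogates for Acyclic Preferences: Dimension Exactly r(r−1)/2 over All Rankings, and Linear on Condorcet Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

For ranking $r$ items under the pairwise disagreement loss, Ramaswamy, Agarwal and Tewari gave a convex surrogate of dimension $r(r-1)$ that is calibrated whenever the mean preference graph is acyclic. We ask how far this dimension can be reduced, allowing any convex surrogate and any prediction mapping. If the labels include all rankings, or all single comparisons, the minimum is exactly $r(r-1)/2$, so the acyclicity assumption saves no dimensions. We then consider label spaces on which every distribution is acyclic. If such a space consists of unweighted complete rankings, that is, if it is a Condorcet domain, dimension $4(r-1)$ suffices and $r-1$ can be necessary. If its labels may be weighted and incomplete, dimension $\Omega(r^2/\log^6 r)$ can be necessary.

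## 1 Introduction

Consistent learning algorithms are commonly built by minimizing a convex calibrated surrogate loss. The dimension of the surrogate is the number of real-valued functions that must be learned. When this number is large, one may hope to reduce it by assuming a noise condition.

For the pairwise disagreement (PD) loss, a natural condition is that the mean preferences contain no cycle. Ramaswamy, Agarwal and Tewari [1] gave $r$-dimensional surrogates that are calibrated on certain subsets of the set $\mathcal P_{\rm DAG}$ of such distributions (their Theorem 6). For all of $\mathcal P_{\rm DAG}$ they gave an $r(r-1)$-dimensional surrogate (their Theorem 7). We prove three results on the dimension needed for all of $\mathcal P_{\rm DAG}$.

* For every finite label space containing all rankings or all single comparisons, the minimum dimension is exactly $r(r-1)/2$ (Theorem 4).
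* For every Condorcet domain it is at most $4(r-1)$, and for some it is at least $r-1$. Least-squares surrogates can still need $r(r-1)/2$ on these domains (Theorem 5).
* There is a space of weighted, incomplete labels on which every distribution is acyclic and the minimum is $\Omega(r^2/\log^6r)$ (Theorem 6).

**Related work.** Duchi et al. [2] showed that common pairwise surrogates are inconsistent for the PD loss even under low noise. Calauzènes et al. [3] ruled out calibrated convex surrogates that predict by sorting $r$ scores.

The closest lower bound is that of Ramaswamy and Agarwal [4]. For general DAG labels it gives $r(r-1)/2-2$, but it assumes calibration on all distributions, including cyclic ones. Their method was generalized by Finocchiaro et al. [5] and has recently been applied to the F1 and Jaccard losses [6]. It examines a flat of distributions that passes through one chosen distribution and shares a surrogate minimizer. We start from the same flats and also use the way they vary with the distribution.

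Nueve et al. [7] trade dimension against noise conditions for the 0-1 loss. Puppe and Slinko [8] describe the structure of Condorcet domains.

**Organization.** Section 2 fixes notation. Sections 3–5 present the three results, and Section 6 concludes. Proofs not in the main text are in the appendix.

## 2 Preliminaries and Background

**Setup.** A prediction is a permutation $\sigma\in S_r$, where $\sigma(i)$ is the position of item $i$. The label space $\mathcal Y$ is a finite set of weighted directed acyclic graphs on $[r]$, with $y_{ij}\ge0$ the weight of the edge $i\to j$. A ranking is viewed as a transitive tournament with unit weights. The PD loss is
$$\ell_{\rm PD}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)).$$

Let $\Delta$ be the simplex of distributions on $\mathcal Y$. For $z\in\mathbb R^{\mathcal Y}$ put
$$x_{ij}(z)=\sum_y z_y(y_{ij}-y_{ji}).$$
The mean preference graph $G(p)$ has the edge $i\to j$ when $x_{ij}(p)>0$. Let $\mathcal P_{\rm DAG}=\{p\in\Delta: G(p)\text{ is acyclic}\}$. For $p\in\mathcal P_{\rm DAG}$, the expected loss of $\sigma$ exceeds the minimum by
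$$\mathrm{reg}(p,\sigma)=\sum_{i\neq j}(x_{ij}(p))_+\,\mathbf 1(\sigma(i)>\sigma(j)).\tag{1}$$

**Surrogates.** A convex surrogate of dimension $d$ is a vector $\psi=(\psi_y)_{y\in\mathcal Y}$ of convex functions $\psi_y:C\to\mathbb R_+$ on a convex set $C\subseteq\mathbb R^d$. Write $B(p)=\inf_{u\in C}p^\top\psi(u)$. The infimum need not be attained. A point $u$ is *$\eta$-optimal* for $p$ if $p^\top\psi(u)\le B(p)+\eta$.

**Definition 1** (following [1]). A surrogate $\psi$ and a mapping $\mathrm{pred}:C\to S_r$ are *$(\ell_{\rm PD},\mathcal P_{\rm DAG})$-calibrated*, or simply *calibrated*, if
$$\inf_{u:\ \mathrm{reg}(p,\mathrm{pred}(u))>0}p^\top\psi(u)>B(p)\qquad\forall p\in\mathcal P_{\rm DAG}.$$
We write $d_{\rm DAG}(\mathcal Y)$ for the least dimension of a convex surrogate that is calibrated with some mapping.

As an infimum of linear functions, $B$ is concave and upper semicontinuous. If $p^m\to p$ in $\Delta$, then $p^m\ge(1-o(1))p$ coordinatewise. Since $\psi\ge0$, this gives $B(p^m)\ge(1-o(1))B(p)$. Hence $B$ is continuous on $\Delta$.

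## 3 Calibrated Surrogates for Acyclic Distributions

Our first lemma is a continuous, approximate version of the flats used in [4, 5].

**Lemma 2.** *Let $\psi$ be a convex surrogate of dimension $d$, and let $\eta>0$. There are a continuous map $M:\Delta\to\mathbb R^{d\times|\mathcal Y|}$ and a map $t:\Delta\to C$ such that, for every $p\in\Delta$:*

* *$M(p)p=0$;*
* *$t(p)$ is $\eta$-optimal for every $q\in\Delta$ with $M(p)q=0$.*

Call a vector $z$ *free at $p$* if $p\pm z\in\Delta$ and $B(p+z)+B(p-z)=2B(p)$.

**Lemma 3.** *Let $\psi$ be a convex surrogate of dimension $d$.*

*(a) Suppose $\min_yp_y\ge\delta>0$. Every subspace $Z\subseteq\{z:\sum_yz_y=0\}$ of dimension greater than $d$ contains a vector of Euclidean norm $\delta$ that is free at $p$.*

*(b) Suppose $(\psi,\mathrm{pred})$ is calibrated, $z$ is free at $p$, and $p\pm sz\in\mathcal P_{\rm DAG}$ for some $s\in(0,1]$. Then $x_{ij}(p)=0$ implies $x_{ij}(z)=0$.*

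*Proof.* (a) Given $\eta>0$, apply Lemma 2 and choose $z_\eta\in Z\cap\ker M(p)$ of norm $\delta$. The point $t(p)$ is $\eta$-optimal for both $p\pm z_\eta$. Therefore
$$B(p+z_\eta)+B(p-z_\eta)+2\eta\ \ge\ 2p^\top\psi(t(p))\ \ge\ 2B(p).$$
Take a limit point of $z_\eta$ as $\eta\to0$. It is free at $p$ by continuity and concavity of $B$.

(b) By concavity, $B$ is affine on $[p-z,p+z]$. The surrogate excess loss at $p$ is thus the average of the nonnegative excess losses at $p\pm sz$. So a minimizing sequence $u^m$ for $p$ is also minimizing for both $p\pm sz$. By calibration, $\mathrm{pred}(u^m)$ is eventually optimal for both. If $x_{ij}(p)=0\ne x_{ij}(z)$, then by (1) these two distributions require opposite orders of $i$ and $j$, a contradiction. ∎

Applying this lemma only where all pairs are tied cannot give a quadratic bound. The $r-1$ independent equations $\sum_jx_{ij}=0$ already exclude every nonzero acyclic $x$. We instead apply it along a sequence of distributions, breaking one tie at a time.

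**Theorem 4.** *Let $E$ be a set of pairs $(i,j)$ with $i<j$. Suppose the labels have edges only between pairs in $E$, and that $0$ is an interior point of $x(\Delta)\subseteq\mathbb R^E$. Then*
$$d_{\rm DAG}(\mathcal Y)=|E|.$$
*In particular, $d_{\rm DAG}(\mathcal Y)=r(r-1)/2$ if $\mathcal Y$ contains all rankings or all single-edge graphs of unit weight.*

*Proof.* For the upper bound we keep only the differences in the surrogate of [1], and use
$$\psi_y(u)=\sum_{(i,j)\in E}(u_{ij}-y_{ij}+y_{ji})^2 .$$
Its excess loss is $\|u-x(p)\|^2$. As in [1], orient each pair by the sign of $u_{ij}$ and give it weight $|u_{ij}|$. Delete lightest edges until the graph is acyclic, and sort topologically. For $u$ near $x(p)$, every edge of $G(p)$ is present and is heavier than every edge outside $G(p)$. When $p\in\mathcal P_{\rm DAG}$ none of them is deleted, which proves calibration.

For the lower bound, let $(\psi,\mathrm{pred})$ be calibrated and convex, of dimension $d$. Since $0$ is interior to $x(\Delta)$, some mixture $p^\circ$ of the uniform distribution with another distribution has full support and satisfies $x(p^\circ)=0$. For the same reason, there is a linear map $J:\mathbb R^E\to\{z:\sum_yz_y=0\}$ with $x(Jv)=v$. Define
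$$p(v)=p^\circ+Jv,\qquad \delta=\tfrac12\min_yp^\circ_y,\qquad U=\{v:\min_yp(v)_y>\delta\}.$$

List the pairs $(i,j)\in E$ as $e_1,\dots,e_{|E|}$ in nonincreasing order of their length $j-i$, and identify them with the coordinate vectors of $\mathbb R^E$. Let $Z_k=J\,\mathrm{span}(e_1,\dots,e_k)$. We construct points $v^k\in U$ such that:

1. $v^k$ is positive on $e_1,\dots,e_k$ and zero elsewhere;
2. no vector of norm $\delta$ in $Z_k$ is free at $p(v^k)$.

Take $v^0=0$. Given $v^{k-1}$, suppose that $z\in Z_k$ has norm $\delta$ and is free at $p=p(v^{k-1})$. For small $s>0$, each graph $G(p\pm sz)$ consists of $e_1,\dots,e_{k-1}$, directed from the smaller item to the larger, and possibly an edge on $e_k=(i,j)$.

A cycle would have to use $j\to i$ together with an increasing path from $i$ to $j$ of at least two edges. These edges would be shorter than $e_k$, and no such edge is present. Hence $p\pm sz\in\mathcal P_{\rm DAG}$. Lemma 3(b) gives $x_{e_k}(z)=0$, so $z\in Z_{k-1}$. This contradicts property 2 for $k-1$.

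Thus no vector of norm $\delta$ in $Z_k$ is free at $p(v^{k-1})$. These vectors form a compact set and $B$ is continuous, so the same is true at $p(v)$ for all $v$ near $v^{k-1}$. We may therefore take $v^k=v^{k-1}+\epsilon e_k$ for a small $\epsilon>0$.

At $k=|E|$, property 2 and Lemma 3(a) give $d\ge|E|$.

For the last statement, the vectors $(y_{ij}-y_{ji})_{i<j}$ of all rankings, or of all single edges, span $\mathbb R^{r(r-1)/2}$ and are closed under negation. So $0$ is interior to their convex hull. ∎

With an exact decoder, the same least-squares surrogate is calibrated on all of $\Delta$ [1, Theorem 3]. For these label spaces, acyclicity therefore makes prediction efficient but leaves the minimum dimension unchanged.

## 4 Calibrated Surrogates for Condorcet Domains

We now turn to label spaces with $\mathcal P_{\rm DAG}=\Delta$, where acyclicity needs no assumption on the distribution. A set of unweighted rankings with this property is a *Condorcet domain*. Examples include the single-peaked and single-crossing domains [8].

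Let $\mathcal Y$ be a Condorcet domain with $n$ labels, and fix $y^\circ\in\mathcal Y$. For distinct items $a,b$, let $S_{ab}$ be the set of labels that order $a,b$ differently from $y^\circ$. By (1), a ranking is optimal for $p$ exactly when it

* disagrees with $y^\circ$ on every pair with $p(S_{ab})>1/2$, and
* agrees with $y^\circ$ on every pair with $p(S_{ab})<1/2$.

Let $\mathcal S$ be the family of distinct nonempty sets $S_{ab}$. Partition it into $\mathcal S_2,\dots,\mathcal S_r$ by placing $S$ in $\mathcal S_a$ for the least $a$ such that $S=S_{ab}$ for some $b<a$. By Lemma 7 in the appendix, each $\mathcal S_a$ is *laminar*: any two of its sets are nested or disjoint.

Finding the sets of mass above $1/2$ in a laminar family is the task that arises in hierarchical classification [9]. Quantiles were used to design surrogates in [10]. Here two approximate quantiles select two chains of sets, and two exact medians decide which sets on those chains have mass above $1/2$.

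**The surrogate.** For each $a$, laminarity gives a bijection $\nu_a:\mathcal Y\to[n]$ under which every $S\in\mathcal S_a$ consists of consecutive integers. For $S\in\mathcal S_a$ define:

* $I_S$, the real interval spanned by $\nu_a(S)$;
* $\mathrm{dep}(S)$, the number of members of $\mathcal S_a$ that contain $S$;
* a smooth function $\chi_S:\mathbb R\to[0,1]$, equal to $1$ within distance $1/4$ of $I_S$ and to $0$ beyond distance $1/2$.

Put $g_{a,y}=\sum_{S\in\mathcal S_a:\,y\in S}\chi_S$, and let $\rho_\tau(s)=\max(\tau s,(\tau-1)s)$ be the pinball loss. Choose $\Lambda>0$ with $2\Lambda\ge\sup|g_{a,y}''|$, and set $\Gamma=2\Lambda(n+1)+\sup|g'_{a,y}|$. Both suprema are over all $a$, $y$ and arguments. For $u=(v_{a\tau},w_{a\tau})\in\mathbb R^{4(r-1)}$ define
$$\psi^{\rm C}_y(u)=\sum_{a=2}^r\ \sum_{\tau\in\{1/3,\,2/3\}}\Big[24\Gamma\rho_\tau(\nu_a(y)-v_{a\tau})+\Lambda v_{a\tau}^2+|w_{a\tau}-g_{a,y}(v_{a\tau})|\Big].$$

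**The mapping $\mathrm{pred}^{\rm C}$.**

1. *Flag* $S\in\mathcal S_a$ if, for some $\tau$, both $\mathrm{dist}(v_{a\tau},I_S)<1/8$ and $w_{a\tau}>\mathrm{dep}(S)-1/2$.
2. *Keep* $S\in\mathcal S$ if every member of $\mathcal S$ containing $S$, including $S$ itself, is flagged, and no member disjoint from $S$ is flagged.
3. Reverse $y^\circ$ on exactly those pairs $\{a,b\}$ for which $S_{ab}$ is kept.

**Theorem 5.** *Let $r\ge2$.*

*(a) On every Condorcet domain, $\psi^{\rm C}$ is convex, $\mathrm{pred}^{\rm C}$ always returns a ranking, and the pair is calibrated. Hence $d_{\rm DAG}(\mathcal Y)\le4(r-1)$.*

*(b) Some Condorcet domain has $d_{\rm DAG}(\mathcal Y)\ge r-1$.*

*(c) On some Condorcet domain, every calibrated surrogate of the form $\psi_y(u)=\|u-\alpha(y)\|^2$, $u\in\mathbb R^d$, has $d\ge r(r-1)/2$.*

Part (c) shows that linear dimension cannot be reached with the least-squares constructions of [1].

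## 5 Calibrated Surrogates for Weighted Acyclic Label Spaces

The framework of [1] also allows weighted and incomplete labels. For these, the linear bound fails by almost the largest possible margin.

Split the items into sets $V_1,V_2$ of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$. Identify $V_1\times V_2$ with $[N]$, where $N=\lfloor r^2/4\rfloor$. Given a tournament $\succ$ on $[N]$, put $L=32N$ and
$$H_{ef}=\begin{cases}-1&\text{if }f=e,\\ L&\text{if }f\succ e,\\ 1/L&\text{if }e\succ f.\end{cases}$$
The space $\mathcal Y_\succ$ has one label for each $f\in[N]$. On the pair $e=(a,b)$, label $f$ has the edge $a\to b$ with weight $H_{ef}$ if $e\neq f$. It has the edge $b\to a$ with weight $1$ if $e=f$. There are no other edges. Thus $x_e(p)=(Hp)_e$.

**Theorem 6.** *For every tournament $\succ$, every distribution on $\mathcal Y_\succ$ lies in $\mathcal P_{\rm DAG}$. There is an absolute constant $c>0$ such that, for all sufficiently large $r$, some tournament satisfies*
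$$d_{\rm DAG}(\mathcal Y_\succ)\ge \frac{cN}{(\log_2N)^6}=\Omega\Big(\frac{r^2}{\log^6r}\Big).$$

The proof turns a calibrated surrogate into a low-rank matrix of dual certificates, whose large positive entries lie on edges of the tournament. A fixed-point argument, in the spirit of the topological centerpoint theorem [11], finds a distribution at which no column of this matrix is heavy. A random tournament admits no such matrix.

This last step is related to minrank bounds for random graphs [12]. Those bounds assume zeros outside the graph, whereas our matrix may have negative entries anywhere.

## 6 Conclusion

With all rankings or all comparisons as labels, the dimension in Theorem 7 of [1] can be halved and no more. On Condorcet domains it can be made linear, but this does not extend to all weighted label spaces whose mixtures are acyclic.

The proof of Theorem 4 uses tied pairs, which $\mathcal P_{\rm DAG}$ permits, and it does not cover conditions that exclude ties. The constants in $\psi^{\rm C}$ depend on $\mathcal Y$, and we make no claim about its statistical or computational efficiency. We leave open the best constant in Theorem 5, and the case of unweighted incomplete labels with $\mathcal P_{\rm DAG}=\Delta$.

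# Appendix

## Proof of Lemma 2

*Proof.* A real-valued convex function has the same infimum on $C$ as on the relative interior of $C$. By continuity of $B$ and compactness of $\Delta$, some finite subset of the relative interior contains an $(\eta/2)$-optimal point for every distribution.

Let $C_0$ be the convex hull of this finite set, and let $\Pi$ be the Euclidean projection onto $C_0$. Since $C_0$ is a compact subset of the relative interior, all the $\psi_y$ are Lipschitz on it, with some common constant $\beta$. For $\mu>0$ and $u\in\mathbb R^d$ define
$$\varphi_y(u)=\min_{v\in C_0}\Big\{\psi_y(v)+\frac{\|u-v\|^2}{2\mu}\Big\}+\mu\|u\|^2.$$
The first term is a Moreau envelope, so $\varphi_y$ is continuously differentiable and $2\mu$-strongly convex. Since $\|\Pi u-v\|\le\|u-v\|$ for $v\in C_0$, we have
$$\varphi_y(u)\ge\psi_y(\Pi u)-\mu\beta^2/2\quad(u\in\mathbb R^d),\qquad \varphi_y(v)\le\psi_y(v)+\mu\|v\|^2\quad(v\in C_0).$$

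Let $u(q)$ be the unique minimizer of $q^\top\varphi$. For small enough $\mu$, these bounds show that $\Pi u(q)$ is $\eta$-optimal for $q$, for every $q\in\Delta$.

Let $M(p)$ have columns $\nabla\varphi_y(u(p))$, and put $t(p)=\Pi u(p)$. Then $M(p)p=0$, and strong convexity gives
$$2\mu\|u(q)-u(p)\|\le\|M(p)q\|=\|M(p)(q-p)\|.$$
Hence $u(\cdot)$ and $M$ are continuous. Moreover, $M(p)q=0$ implies $t(p)=\Pi u(q)$, which is $\eta$-optimal for $q$. ∎

## Proof of Theorem 5

*Proof.* We write $abc$ for the order with $a$ first and $c$ last. A Condorcet domain cannot induce all of $abc$, $bca$ and $cab$ on a triple, because the uniform mixture of three such labels is cyclic.

**Part (a).** We check convexity, validity of the output, and calibration.

*Convexity.* The function $\Lambda v^2+|w-g_{a,y}(v)|$ is the maximum of the two functions $\Lambda v^2\pm(w-g_{a,y}(v))$. Both are convex by the choice of $\Lambda$. Hence each $\psi_y^{\rm C}$ is convex. It is also nonnegative and coercive.

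*The output is a ranking.* By the rule in step 2, any two kept sets intersect, and a member of $\mathcal S$ that contains a kept set is kept. It follows that any two comparisons in the output tournament occur together in some label. To see this, let $S,S'$ be their sets.

* If both are kept, take a label in $S\cap S'$.
* If only $S$ is kept, take a label in $S\setminus S'$.
* If neither is kept, take $y^\circ$.

A cycle $a\to b\to c\to a$ would therefore give labels inducing $abc$, $bca$ and $cab$. So the tournament has no 3-cycle and is transitive.

*Calibration.* Fix $p$ and let $Y\sim p$. The expected loss separates over the pairs $(a,\tau)$. Let $(v,w)$ minimize one summand. Then $w$ is a median of $g_{a,Y}(v)$.

We also have $v\in[0,n]$. Otherwise, moving $v$ toward this interval lowers the first term at rate at least $8\Gamma$, lowers the second term, and changes the third at rate at most $\Gamma$. On $[-1,n+1]$, the sum of the last two terms is $\Gamma$-Lipschitz in $v$. The one-sided derivatives of the pinball term therefore give
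$$\Pr(\nu_a(Y)\le v)\ge\tau-\tfrac1{24},\qquad \Pr(\nu_a(Y)<v)\le\tau+\tfrac1{24}.\tag{2}$$

Let $S\in\mathcal S_a$ and suppose $\mathrm{dist}(v,I_S)\le1/4$. Then $\chi_{S'}(v)=1$ for every $S'\in\mathcal S_a$ containing $S$, and $\chi_{S'}(v)=0$ for every $S'\in\mathcal S_a$ disjoint from $S$. By laminarity,
$$g_{a,y}(v)\ge\mathrm{dep}(S)\ \ (y\in S),\qquad g_{a,y}(v)\le\mathrm{dep}(S)-1\ \ (y\notin S).\tag{3}$$

Suppose $p(S)>1/2$. Then $\nu_a(Y)$ has mass less than $1/4$ on at least one side of $I_S$. Take $\tau=1/3$ if this holds on the left, and $\tau=2/3$ otherwise. By (2), $v\in I_S$. By (3), the median satisfies $w\ge\mathrm{dep}(S)$.

Suppose instead $p(S)<1/2$. For each $\tau$, either $\mathrm{dist}(v,I_S)>1/4$, or (3) gives $w\le\mathrm{dep}(S)-1$.

Now let $u$ be at sup-distance less than $1/8$ from a minimizer of $p^\top\psi^{\rm C}$. By the last two paragraphs, all sets of mass above $1/2$ are flagged at $u$, and no set of mass below $1/2$ is flagged. If $p(S)>1/2$, then supersets of $S$ have mass above $1/2$ and sets disjoint from $S$ have mass below $1/2$, so $S$ is kept. If $p(S)<1/2$, then $S$ is not kept. Thus $\mathrm{pred}^{\rm C}(u)$ is optimal.

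By continuity and coercivity, the expected loss at all other $u$ is bounded away from its minimum. This proves calibration.

**Part (b).** Take the $2^{r-1}$ rankings in which each $a\ge2$ is either above all of $1,\dots,a-1$ or below all of them. Write $\varepsilon_a(y)=1$ or $-1$ accordingly. Then $x_{ab}(z)=\sum_yz_y\varepsilon_a(y)$ for $b<a$. In every $G(p)$, the edges between an item and smaller items all point toward it or all point away from it. So no item can be the largest on a cycle, and this is a Condorcet domain.

The vectors $\varepsilon_2,\dots,\varepsilon_r$ are orthogonal, and each has coordinate sum zero. They span an $(r-1)$-dimensional space on which $x$ is injective. The uniform distribution $p$ has $x(p)=0$. By Lemma 3(b), no nonzero vector of this space is free at $p$. Lemma 3(a) gives $d\ge r-1$.

**Part (c).** Let $m=r(r-1)/2$. Pass from a ranking $y^0$ to its reverse $y^m$ by $m$ adjacent transpositions, and let $\mathcal Y=\{y^0,\dots,y^m\}$. Each pair is reversed exactly once. For any $p$, a label of median index agrees with all strict majorities, so $\mathcal Y$ is a Condorcet domain.

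If $d<m$, there is $z\neq0$ with $\sum_yz_y=0$ and $\sum_yz_y\alpha(y)=0$. Some tail $S=\{y^k,\dots,y^m\}$ with $k\ge1$ has $\sum_{y\in S}z_y\ne0$. Choose $p$ of full support with $p(S)=1/2$. For small $s>0$, the distributions $p\pm sz$ have the same surrogate minimizer. They require opposite orders on the pair reversed at step $k$, so calibration fails. ∎

It remains to establish the laminarity used in the construction.

**Lemma 7.** *On a Condorcet domain, each family $\mathcal S_a$ is laminar.*

*Proof of Lemma 7.* Suppose $S_{ab},S_{ac}\in\mathcal S_a$, with $b,c<a$, are neither nested nor disjoint. Since $y^\circ$ lies in neither, all four combinations of the comparisons of $a$ with $b$ and with $c$ occur. The induced orders thus include $bac$, $cab$, an order with $a$ first, and an order with $a$ last.

By symmetry in $b$ and $c$, assume $abc$ occurs. Since $cab$ occurs, $bca$ does not, and hence $cba$ does. Since $cba$ and $bac$ occur, $acb$ does not. So $c$ is never between $a$ and $b$. This gives $S_{ac}=S_{bc}$, which contradicts $S_{ac}\in\mathcal S_a$. ∎

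## Proof of Theorem 6

*Proof.* Write $H_e$ for row $e$ of $H$. For $e\ne f$, the vector $H_e+H_{ef}H_f$ vanishes in columns $e$ and $f$ and is positive elsewhere. So at most one coordinate of $Hp$ is negative. A cycle in $G(p)$ would need two edges from $V_2$ to $V_1$. Hence every label and every mixture is acyclic.

Take the tournament given by Lemma 8 below. Let $(\psi,\mathrm{pred})$ be calibrated and convex, of dimension $d$, and put $\gamma=1/L$. We construct a matrix of rank at most $d$ with properties (ii)–(iv) of that lemma.

*Step 1: dual certificates.* There is $\eta>0$ such that $\mathrm{reg}(p,\mathrm{pred}(u))<\gamma$ whenever $u$ is $\eta$-optimal for $p$. This is a standard compactness argument (cf. [13]). If it failed, there would be $p^m\to p$ and points $u^m$ with a common prediction $\sigma$ such that
$$\mathrm{reg}(p,\sigma)\ge\gamma,\qquad (p^m)^\top\psi(u^m)-B(p^m)\to0.$$
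Since $p^m\ge(1-o(1))p$, $\psi\ge0$ and $B$ is continuous, $u^m$ would be a minimizing sequence for $p$. This contradicts calibration.

Apply Lemma 2 with this $\eta$, and write $M_f(p)$ for column $f$ of $M(p)$. Suppose $e=(a,b)$ satisfies $(Hp)_e>\gamma$. By (1), the ranking $\mathrm{pred}(t(p))$ puts $a$ before $b$. This ranking has regret below $\gamma$ at every $q\in\Delta$ with $M(p)q=0$. Therefore
$$\min\{(Hq)_e:\ q\in\Delta,\ M(p)q=0\}>-\gamma.$$
By linear programming duality, some $\lambda\in\mathbb R^d$ satisfies
$$\lambda^\top M_f(p)<H_{ef}+\gamma\qquad\forall f\in[N].\tag{4}$$

*Step 2: a continuous family of matrices.* Let $Q=[0,1]^N$, and let $\Omega_e=\{w\in Q:(Hw)_e>1\}$. For $w\in\Omega_e$, the distribution $p(w)=w/\|w\|_1$ has $(Hp(w))_e>1/N>\gamma$.

A solution of (4) remains a solution at nearby $w$, and the solutions at each $w$ form a convex set. A partition of unity therefore gives a continuous solution $\lambda_e(w)$ on $\Omega_e$. Define $b_e(w)\in\mathbb R^N$ by
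$$b_{ef}(w)=w_f\,\lambda_e(w)^\top M_f(p(w)).$$
Since $M(p)p=0$, and by (4),
$$\sum_fb_{ef}(w)=0,\qquad b_{ef}(w)\le w_f(H_{ef}+\gamma).\tag{5}$$

Let row $e$ of the matrix $A(w)$ be
$$\min\{1,(Hw)_e-1\}\cdot\frac{b_e(w)}{\max\{1,\|b_e(w)\|_1\}}$$
for $w\in\Omega_e$, and zero otherwise. The first factor tends to zero at the boundary of $\Omega_e$ in $Q$, and the second is bounded. So $A$ is continuous on $Q$. It has the following properties.

* Its rank is at most $d$, since each nonzero row lies in the row space of $M(p(w))\,\mathrm{diag}(w)$.
* Every row has $\ell_1$-norm at most $1$.
* Column $f$ vanishes when $w_f=0$.
* By (5), $A_{ef}(w)\le2/L=1/(16N)$ unless $f\succ e$.

*Step 3: balancing the columns.* Let $c_f(w)=\sum_e|A_{ef}(w)|$. By Brouwer's theorem, the map of $Q$ to itself given by
$$w_f\mapsto\min\{1,\ (w_f+2-c_f(w))_+\}$$
has a fixed point $w$. If $c_f(w)>2$, then $w_f=0$, which forces $c_f(w)=0$. Hence $c_f(w)\le2$ for all $f$. If $c_f(w)<2$, then $w_f=1$. Since $\sum_fc_f(w)\le N$, the set $F=\{f:w_f=1\}$ has at least $N/2$ elements.

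For all but at most one $e\in F$, some $f\in F$ satisfies $f\succ e$. For such $e$ we have $(Hw)_e\ge L-1\ge2$. By (5), $b_{ee}(w)\le-1/2$, and hence $\|b_e(w)\|_1\ge1$. Row $e$ of $A(w)$ thus has $\ell_1$-norm $1$ and sum $0$. Its positive entries sum to $1/2$, and those exceeding $1/(8N)$ sum to at least $3/8$.

The entries of $A(w)$ exceeding $1/(8N)$ therefore sum to at least $\frac38(\frac N2-1)\ge\frac N6$ when $N\ge18$. So $A(w)$ satisfies (ii)–(iv) of Lemma 8. It must violate (i), which gives $d>cN/(\log_2N)^6$. ∎

We finish by constructing the tournament.

**Lemma 8.** *There is $c>0$ such that, for all sufficiently large $N$, some tournament $\succ$ on $[N]$ admits no matrix $A\in\mathbb R^{N\times N}$ with all of the following properties:*

*(i) $\mathrm{rank}(A)\le cN/(\log_2N)^6$;*

*(ii) every row has $\ell_1$-norm at most $1$, and every column has $\ell_1$-norm at most $2$;*

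*(iii) $A_{ef}>1/(16N)$ implies $f\succ e$;*

*(iv) the entries exceeding $1/(8N)$ sum to at least $N/6$.*

*Proof of Lemma 8.* Put $h=\log_2N$ and $\theta=c/h^6$, where $c\le1$ is fixed below. Call $A$ *admissible* if it satisfies (i), (ii) and (iv). These conditions do not involve the tournament. We show that every admissible matrix has a large set of entries above $1/(16N)$ whose positions have a short description.

*Choosing a scale.* By (ii), the squared spectral norm of $A$ is at most $2$, so $\|A\|_F^2\le2\theta N$. The entries exceeding $24\theta$ therefore sum to at most $N/12$.

Consider the scales $s=2^j/(8N)<24\theta$, with $j\ge0$ an integer. For large $N$ there are at most $h$ of them. By (iv), for one of these scales the entries in $(s,2s]$ sum to at least $N/(12h)$. Fix this scale and put
$$K_s=\frac N{48hs},\qquad s'=1000h^2s,\qquad R=72h\sqrt{8\theta s'}.$$
Since $s<24\theta$, we have $K_s\ge100N$ for large $N$.

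*Subtracting a reference matrix.* Round each entry of $A/s'$ toward zero. The result is an integer matrix whose absolute entries sum to at most $N/s'$. The number of possible results is at most
$$(2N^2+1)^{N/s'}\le2^{3hN/s'}=2^{0.144K_s}.$$
For each result that occurs, fix in advance one admissible matrix that produces it. Let $A'$ be the matrix fixed for the rounding of $A$, and let $D=A-A'$.

We have $|D_{ef}|\le2s'$ and $\sum_{e,f}|D_{ef}|\le2N$, so $\|D\|_F^2\le4Ns'$. Also $\mathrm{rank}(D)\le2\theta N$. The singular values of $D$ thus sum to at most $N\sqrt{8\theta s'}$. The singular value decomposition gives vectors $\xi_e,\zeta_f$ with
$$D_{ef}=\langle\xi_e,\zeta_f\rangle,\qquad \sum_e\|\xi_e\|^2=\sum_f\|\zeta_f\|^2\le \frac{NR}{72h}.$$

Let $I=\{e:\|\xi_e\|^2\le R\}$ and $J=\{f:\|\zeta_f\|^2\le R\}$. Each omits at most $N/(72h)$ indices. By (ii), the absolute entries of $A$ outside $I\times J$ sum to at most $N/(24h)$. So the entries in $(s,2s]$ inside $I\times J$ sum to at least $N/(24h)$, and there are at least $K_s$ of them.

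*Describing the difference.* We use the random hyperplane sketch of [14]. Extend the vectors $\xi_e/\sqrt R$, $e\in I$, to unit vectors using one new coordinate. Extend the vectors $\zeta_f/\sqrt R$, $f\in J$, using a second new coordinate. Then $D_{ef}=R\cos(\pi\omega_{ef})$, where $\omega_{ef}$ is the probability that a uniformly random hyperplane through the origin separates the two unit vectors.

Put $\epsilon=s/(4\pi R)$ and draw $m=\lceil h/\epsilon^2\rceil$ independent hyperplanes. Let $\hat\omega_{ef}$ be the fraction of them that separate the two vectors. By Hoeffding's inequality, the probability that some $|\hat\omega_{ef}-\omega_{ef}|$ exceeds $\epsilon$ is at most $2N^2\exp(-2h)<1$. Hence there is a choice of $m$ sign bits for each vector such that
$$\hat A_{ef}:=A'_{ef}+R\cos(\pi\hat\omega_{ef})$$
satisfies $|\hat A_{ef}-A_{ef}|\le s/4$ throughout $I\times J$.

Let $T=\{(e,f)\in I\times J:\hat A_{ef}>3s/4\}$. It contains every position in $I\times J$ where $A_{ef}>s$, so $|T|\ge K_s$. Every position in $T$ has $A_{ef}>s/2\ge1/(16N)$.

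*Counting.* Given $s$, the set $T$ is determined by $A'$, the sets $I$ and $J$, and at most $2Nm$ sign bits. Substituting the definitions gives
$$m\le1+\frac{C_1h^5\theta}s=1+\frac{C_1c}{hs}$$
for an absolute constant $C_1$. The binary logarithm of the number of possible sets $T$ is therefore at most
$$0.144K_s+4N+96C_1cK_s\ \le\ K_s/2,$$
provided $c$ is a small enough absolute constant.

Now orient all pairs independently and uniformly at random. For a fixed $T$ with $|T|\ge K_s$, the probability that $f\succ e$ for all $(e,f)\in T$ is at most $2^{-K_s}$. (It is zero if $T$ contains a diagonal position or two transposed positions.) If an admissible matrix satisfies (iii), this event occurs for its set $T$. The probability that any admissible matrix satisfies (iii) is thus at most
$$\sum_s2^{K_s/2}\,2^{-K_s}\le h\,2^{-50N}<1.$$
Hence a tournament with the stated property exists. ∎
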